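# The Optimal Number of Black-Box Region Queries per Skeletal Point

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Density based clustering can be accelerated by covering the data with few region queries. The ideal number of queries is $k$, the number of skeletal points plus the number of noise points. We ask how close an algorithm can come to $k$ if it sees the $n$ data points only through region queries, which return the names of nearby points. For every fixed MinPts, we show that the best randomized approximation factor on data sets with $n/k\le m$ is $(2+o(1))\log_2 m$. The upper bound holds in every metric space and needs no knowledge of $k$. The lower bound holds in Euclidean space of any dimension at least $12\log_2\log_2 m$. The optimal algorithm uses exponential computation between queries, and a polynomial time variant has factor $5\log_2 m+O(\mathrm{MinPts})$.

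For $\mathrm{MinPts}=1$ we also treat every finite-dimensional normed space. If $\kappa$ is its strict kissing number, the best deterministic factor is exactly $\kappa$ once $m\ge2\kappa$. The best randomized factor is $\Theta(\min\{\kappa,\log m\})$, and it tends to $\kappa$ as $m$ grows. In the plane, $\kappa=5$.

**Keywords:** Density Based Clustering, Skeletal Points, Query Complexity, Approximation Algorithms.

## I. INTRODUCTION

Density based clustering groups the points of a data set by following its dense areas. Let $X$ consist of $n$ points in a metric space, scaled so that the clustering radius is 1. The *region* of a point $x$ is
$$N(x)=\{y\in X:\operatorname{dist}(x,y)\le1\},$$
and a *region query* at $x$ returns $N(x)$. Points in each other's regions are *adjacent*. We write $\mu$ for MinPts. A point $x$ is a *core* point if $|N(x)|\ge\mu$, and it is *noise* if $N(x)$ contains no core point.

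DBSCAN [2] queries every point. DBRS [3] and ADBSCAN [1] save queries by covering the data with a few regions and then merging regions that overlap. The natural benchmark for this approach is the smallest cover.

**Definition 1 (Skeletal Points, after [3]):** A *skeletal set* is a smallest set of core points whose regions contain every point that is not noise. Let $K$ consist of a skeletal set and all noise points, and let $k=|K|$.

Every region meets $K$. If there is no noise, $k$ is the number of skeletal points.

**Definition 2 (Approximation Factor):** A *black-box algorithm* is given $\mu$ and the names of the points. It learns about the data only through region queries, which return names. A point is *settled* when it lies in the region of a queried core point, or when all points of its region have been queried and none is core. The algorithm must settle every point.

Its *approximation factor* at $m$ is the supremum of $\mathbb E[\text{number of queries}]/k$ over the data sets with $n/k\le m$. For a given space and a given $\mu$, let $\rho_{\rm det}(m)$ and $\rho_{\rm rand}(m)$ be the infima of this factor over deterministic and over randomized algorithms.

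### A. Motivation

Yeganeh et al. [1] analyzed the *greedy rule*, which only queries points that no earlier query has covered. A packing argument, valid when the queried points are core, gave them the factor 6 in the plane. They closed by asking for the smallest possible factor.

The same argument gives a factor exponential in the dimension, and it gives no bound in a general metric space. The greedy rule also discards information: a point that appears in many answers is a good candidate for a skeletal point, yet it is never queried. It is therefore natural to ask how much a cleverer choice of queries can gain.

Both features of Definition 2 are needed for this question. An algorithm that knows all coordinates can find $K$ by exhaustive search before it fires any query. Also, the exact DBSCAN clusters can require $\Omega(n)$ queries even when $k=2$. To see this, put $n/2$ points at 0 and $n/2$ points at 2 on a line, and possibly move one random point of each group to $0.6$ and $1.4$, respectively. Only a query at a moved point reveals that the groups are connected. Like [1], we therefore count the queries needed to cover the data.

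### B. Our Contribution

We write $\lg$ for $\log_2$ and $[q]$ for $\{1,\dots,q\}$. Our main result determines the best factor, including its leading constant.

**Main Theorem:** Fix $\mu$ and let $m\to\infty$. In every metric space,
$$\rho_{\rm rand}(m)\le(2+o(1))\lg m .$$
In Euclidean space of any dimension $d\ge12\lg\lg m$,
$$\rho_{\rm rand}(m)=(2+o(1))\lg m .$$

This is the combination of Theorems 4 and 5. For $\mu=1$, an upper bound of order $\log n$ can be adapted from work on random order set cover [6]. The main new points are the constant 2, which we reach without knowing $k$, and the matching lower bound.

We also prove the following results.

1) For $\mu=1$, the greedy rule is exactly optimal among deterministic algorithms in every finite-dimensional normed space, once $m\ge 2\kappa$ (Theorem 1). In the same setting, $\rho_{\rm rand}(m)=\Theta(\min\{\kappa,\lg m\})$ with absolute constants, and $\rho_{\rm rand}(m)\to\kappa$ (Theorem 2). For black-box algorithms with $\mu=1$, the planar question of [1] thus has the answer 5.

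2) A polynomial time algorithm has factor $5\lg m+35\mu$ in every metric space (Theorem 3).

3) A logarithmic lower bound remains true if queries also return coordinates (Theorem 6), and an additive term of order $\mu$ cannot be avoided (Theorem 7).

Our hard data sets have $k=1$. The bounds extend to every $k$ by taking $k$ independent copies far apart, because queries in one copy reveal nothing about another. Some of the data sets contain coincident points. No distance in them equals 1, so these points can be separated by a small perturbation.

## II. APPROXIMATION FACTOR IN A FIXED NORMED SPACE

In this section $\mu=1$, and the data lie in $\mathbb R^d$ with an arbitrary norm. The *strict kissing number* $\kappa$ is the largest number of points in the closed unit ball with all pairwise distances greater than 1. For the Euclidean norm it is 5 when $d=2$, 12 when $d=3$, and $2^{\Theta(d)}$ in general. For the maximum norm it is $2^d$.

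A single center with $\kappa$ points around it is not a hard instance, because one query exposes the center. The next lemma surrounds the center with decoys.

**Lemma 1:** For $1\le s\le\kappa$ there are points $a_1,\dots,a_s$, called *leaves*, and $b_1,\dots,b_s$, called *centers*, such that:

1) distinct leaves are at distance greater than 1;
2) any two centers are at distance less than 1;
3) $\|b_i-a_j\|<1$ if $j\le i$, and $\|b_i-a_j\|>1$ if $j>i$.

*Proof:* Take $s$ points of the unit ball with pairwise distances greater than 1. After a slight scaling, their norms are less than 1 and their distances still exceed 1. Call them $a_1,\dots,a_s$.

For $j\ge2$, the convex function $h\mapsto\|ha_1-a_j\|$ is below 1 at $h=0$ and above 1 at $h=1$. Hence there is $H_j\in(0,1)$ such that it is below 1 on $[0,H_j)$ and above 1 on $(H_j,1]$.

For small $\tau$, replacing $a_j$ by $a_j+\tau a_1$ preserves the strict inequalities on norms and distances, and it changes $H_j$ to $H_j+\tau$. We may therefore assume that the $H_j$ are distinct. Renumber $a_2,\dots,a_s$ so that
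$$1=:H_1>H_2>\dots>H_s>H_{s+1}:=0 .$$
Choose $h_i\in(H_{i+1},H_i)$ and put $b_i=h_ia_1$. The centers and $a_1$ lie on a segment of length less than 1. For $j\ge2$, we have $h_i<H_j$ if $j\le i$, and $h_i>H_j$ otherwise. ∎

The center $b_s$ is adjacent to all the points, so these data sets have $k=1$.

**Theorem 1:** For $\mu=1$ and $m\ge2$, in every finite-dimensional normed space,
$$\min\{\kappa,\lfloor m/2\rfloor\}\le\rho_{\rm det}(m)\le\min\{\kappa,m\}.$$

*Proof:* The upper bound is the packing argument of [1], [4]. The points queried by the greedy rule are more than 1 apart, so each of the $k$ optimal regions contains at most $\kappa$ of them. There are also at most $n\le mk$ of them.

For the lower bound, use Lemma 1 with $s=\min\{\kappa,\lfloor m/2\rfloor\}$. Reserve $s$ names for leaves and $s$ for centers. Before answering query number $t<s$, an adversary assigns $a_t$ and $b_t$ to two unassigned names. It uses the queried name as one of them if that name is still unassigned.

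The queried point then has index at most $t$, and all unassigned names will receive larger indices. So the queried point is adjacent to every unassigned center and to no unassigned leaf. The answer is therefore consistent with every completion of the assignment. After $s-1$ queries, $a_s$ is still uncovered. ∎

**Theorem 2:** For $\mu=1$ and $m\ge2$, in every finite-dimensional normed space,
$$\tfrac12\min\{\kappa,\lg m\}\le\rho_{\rm rand}(m)\le\min\{\kappa,\,5\lg m+35\}.$$
Moreover, $\rho_{\rm rand}(m)\to\kappa$ as $m\to\infty$.

*Proof:* The upper bound follows from Theorem 1 and from Theorem 3 below.

For the lower bound, let $s\le\kappa$ and $q\ge2$, and choose a hidden string $w\in[q]^{s-1}$ uniformly. The *level* of a string $x\in[q]^{s-1}$ is the first position at which it differs from $w$, or $s$ if $x=w$. For each string $x$, create a leaf and a center named by $x$. Place them at $a_i$ and $b_i$, where $i$ is the level of $x$. Then $n=2q^{s-1}$ and $k=1$.

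A point of level $i$ is adjacent to all centers of higher level and to no leaf of higher level. Thus the answer to a query of level $i<s$ depends on $w$ only through $w_1,\dots,w_i$. To cover $a_s$, the algorithm must make a query of level $s$.

Fix $i<s$ and consider the first query of level at least $i$. It is determined by $w_1,\dots,w_{i-1}$ and the random bits of the algorithm. Its level is therefore exactly $i$ with probability $1-1/q$. Summing over $i$, the expected number of queries is at least
$$1+(s-1)(1-1/q).\tag{1}$$
Some fixed $w$ attains this average. Taking $q=2$ and $s=\min\{\kappa,\lfloor\lg m\rfloor\}$ gives the lower bound. Taking $s=\kappa$ and $q\to\infty$ gives the limit. ∎

## III. LOGARITHMIC-FACTOR DENSITY BASED ALGORITHMS

We now allow any metric space and any $\mu$. The idea is to alternate two kinds of queries. A query at an unsettled point $u$ gives information about $K$, since $K$ meets $N(u)$. A query at a likely member of $K$ may settle many points. If the likely members cover little of the remaining data, then the first kind of query is very informative. Algorithm 1 is a generic form of this "learn or cover" principle of [6].

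**Algorithm 1:** Generic logarithmic-factor algorithm

```
Input:  the names of the points of X, and MinPts
Output: queried regions that settle every point
1  U <- X
2  while U is not empty do
3      choose u uniformly from U
4      choose a subset S of X by the sampling policy, independently of u
5      query u and all points of S
6      if u is not core then query all points of N(u)
7      remove all settled points from U
8      report N(u) to the sampling policy
9  end
```

(Lines 3–5) Each *round* makes both kinds of queries. (Line 6) This step guarantees that $u$ is settled, so every round removes a point from $U$. (Line 8) The policy updates its beliefs about $K$. At the end, the queried core regions can be merged as in ADBSCAN.

We write $U_t$ for the set $U$ after $t$ rounds, with $U_t=\emptyset$ after termination.

**Lemma 2:** Suppose that $\mathbb E|S|\le1$ in every round, given the past. If $R$ is the number of rounds, the expected number of queries is at most $2\,\mathbb ER+\mu k$.

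*Proof:* Whether a round takes place is decided before its random choices. So line 5 costs at most $2\,\mathbb ER$ in expectation.

Consider a round in which $u$ is not core. If $u$ is noise, charge the round to $u$. Otherwise $N(u)$ contains a skeletal point. That point was not queried in an earlier round, since $u$ was unsettled, and it is queried in this one. Charge the round to it. No point of $K$ is charged twice, and line 6 costs fewer than $\mu$ queries each time. ∎

### A. The Doubling Policy

Give every point the weight 1. In line 4, let $S$ be a single point $v$ chosen with probability proportional to its weight. In line 8, double the weights of all points of $N(u)$.

**Theorem 3:** With the doubling policy, Algorithm 1 runs in polynomial time and makes at most $5k\lg(n/k)+35\mu k$ queries in expectation.

*Proof:* Let $W$ be the total weight at the start of a round, and let $p=\Pr[v\in N(u)]$. The new total weight $W'$ depends only on $u$ and has mean $(1+p)W$.

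The new set $U'$ has size at most $|U\setminus N(v)|+\mu$, where the term $\mu$ accounts for the case that $v$ is not core. This bound depends only on $v$ and has mean $(1-p)|U|+\mu$. By independence,
$$\mathbb E\big[W'|U'|\big]\le W|U|\,(1+2\mu/|U|).$$

Let $I_t$ be the indicator of $|U_t|\ge15\mu k$. It is nonincreasing in $t$. Since $e^{2/15}<2^{1/5}$, induction gives
$$\mathbb E\big[W_t|U_t|I_t\big]\le n^2\,2^{t/(5k)} .$$
Every round doubles the weight of some point of $K$. By the inequality of arithmetic and geometric means, $W_t\ge k2^{t/k}$ whenever $I_t=1$. Hence
$$\mathbb E\big[|U_t|I_t\big]\le(n^2/k)\,2^{-4t/(5k)} .$$
For $t=\lceil2.5k\lg(n/k)\rceil$ this gives $\mathbb E|U_t|\le k+15\mu k$. Since $R\le t+|U_t|$, we obtain $\mathbb ER\le2.5k\lg(n/k)+17\mu k$. Lemma 2 completes the proof. ∎

### B. A Policy with the Optimal Constant

Suppose first that $k$ is known. Keep all $k$-sets that meet every reported region, and suppose that a random one covers a fraction $p$ of $U$. Querying $k$ unsettled points then shrinks the family by a factor of roughly $p^k$. Querying one member of the family shrinks $U$ by a factor of roughly $1-p$. The inequality $p(1-p)\le1/4$ is the source of the constant 2.

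Guessing $k$ by repeated doubling would lose this constant. We instead serve all guesses at once.

Fix $\delta\in(0,1/2]$ and put
$$\eta=\frac{\delta}{1+\delta},\qquad \beta=(2^{1+\delta}-1)^{1/\delta}.$$
Then $\beta>2$, and $\beta\to4$ as $\delta\to0$. For integers $0\le i\le\log_{1+\delta}n$, let $k_i=\lfloor n(1+\delta)^{-i}\rfloor$. Let $\mathcal F_i$ be the family of $k_i$-subsets of $X$ that meet every region reported so far. After $t$ rounds, define
$$z_i=\frac{|\mathcal F_i|}{\binom n{k_i}},\qquad g_i=\frac{(\beta^tz_i)^{\eta/k_i}}{(i+1)^2},\qquad G=\sum_i g_i,\qquad w_i=\frac{g_i}{G}.$$
We have $G>0$ because $X\in\mathcal F_0$.

The policy selects the index $i$ with probability $w_i/k_i$ and then takes $S$ uniformly from $\mathcal F_i$. With the remaining probability it takes $S=\emptyset$. Thus $\mathbb E|S|=\sum_iw_i=1$. The policy does not use $k$, but listing the families takes exponential time.

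**Theorem 4:** For every $\gamma>0$ there are $\delta$ and $C$, depending only on $\gamma$, such that Algorithm 1 with this policy makes at most
$$(2+\gamma)\,k\lg(n/k)+C\mu k$$
queries in expectation, on every data set in every metric space.

*Proof:* We follow the potential $G\,|U|^\eta$.

*One round.* Condition on the past, and let all sums range over the indices with $\mathcal F_i\ne\emptyset$. Let $p_i(u)$ be the fraction of the sets in $\mathcal F_i$ that meet $N(u)$, and let $p_i$ be its mean over $u\in U$.

The new value $G'$ depends only on $u$. By Jensen's inequality and the bound $x^{1/r}\le1+(x-1)/r$, valid for $x\ge0$ and $r\ge1$,
$$\mathbb E\frac{G'}G=\sum_iw_i\,\mathbb E\big(\beta p_i(u)\big)^{\eta/k_i}\le1+\sum_i\frac{w_i}{k_i}\big((\beta p_i)^\eta-1\big).\tag2$$

Let $V$ be the number of points of $U$ outside the regions of the core points of $S$. It depends only on $S$, and $|U'|\le V$. By symmetry of the distance, the regions of a uniform member of $\mathcal F_i$ cover a fraction $p_i$ of $U$ on average. Its non-core points account for at most $\mu k_i$ of the covered points. With $e_i=\mu k_i/|U|$, Jensen's inequality gives
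$$\mathbb E\Big(\frac V{|U|}\Big)^\eta\le1+\sum_i\frac{w_i}{k_i}\big((1-p_i+e_i)^\eta-1\big).\tag3$$

Since $\eta/(1-\eta)=\delta$, Hölder's inequality and the choice of $\beta$ give
$$(\beta p_i)^\eta+(1-p_i+e_i)^\eta\le(\beta^\delta+1)^{1/(1+\delta)}(1+e_i)^\eta=2(1+e_i)^\eta\le2+2\eta e_i .$$
Multiply (2) and (3), using independence and $1+x\le e^x$. We obtain
$$\mathbb E\big[G'|U'|^\eta\big]\le G|U|^\eta\exp\Big(\sum_i\frac{w_i}{k_i}\,2\eta e_i\Big)=G|U|^\eta\exp\Big(\frac{2\eta\mu}{|U|}\Big).\tag4$$

*The number of rounds.* Put $m=n/k$, $j=\lfloor\log_{1+\delta}m\rfloor$ and $\ell=k_j$. Then $k\le\ell\le(1+\delta)k$. Let $I_t$ be the indicator of $|U_t|\ge2\mu\ell/\delta$. Initially $G<2$, so (4) yields
$$\mathbb E\big[G_t\,(|U_t|/n)^\eta\,I_t\big]\le2e^{\eta\delta t/\ell}.$$

Every $\ell$-set containing $K$ stays in $\mathcal F_j$. Therefore
$$z_j\ge\binom\ell k\Big/\binom nk\ge(em)^{-k}\ge(em)^{-\ell}.$$
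When $I_t=1$, we thus have $G_t\ge(j+1)^{-2}\big(\beta^{t/\ell}/(em)\big)^\eta$ and $|U_t|/n\ge1/m$. With $b=\ln\beta-\delta>0$, it follows that
$$\Pr[I_t=1]\le A\,e^{-\eta bt/\ell},\qquad A=2(j+1)^2(em^2)^\eta .$$
Comparing the sum with an integral,
$$\sum_{t\ge0}\Pr[I_t=1]\le1+\int_0^\infty\min\{1,Ae^{-\eta bt/\ell}\}\,dt=1+\frac{\ell\,(1+\ln A)}{\eta b}.$$
Once $I_t=0$, at most $2\mu\ell/\delta$ rounds remain. Hence
$$\mathbb ER\le\frac{2(1+\delta)}{b}\,k\ln m+O_\delta\big(k\ln(1+\ln m)+\mu k\big).$$

By Lemma 2, the coefficient of $k\lg m$ in the number of queries is $4(1+\delta)(\ln2)/b$. It tends to 2 as $\delta\to0$, so choose $\delta$ to make it at most $2+\gamma/2$. The term $O_\delta(k\ln(1+\ln m))$ is at most $(\gamma/2)k\lg m+O_\gamma(k)$. ∎

## IV. MATCHING LOWER BOUNDS

The algorithm above spends about $k\lg m$ queries on learning and as many on covering. On simple random instances, one of the two activities is enough. To force both, we need an instance on which progress of one kind stalls unless progress of the other kind keeps pace.

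### A. Searching a Matrix

A $q\times q$ zero-one matrix is *marked* if it has a distinguished column $c^*$ of ones and a distinguished row $r^*$ that is zero outside $c^*$. A *line* is a row or a column. A *reader* is a possibly randomized procedure that adaptively reads whole lines. It is not told $r^*$ or $c^*$.

**Lemma 3:** For every $\gamma\in(0,1)$ and all sufficiently large $q$, there is a random marked matrix with the following property. For every reader, the probability that $r^*$ or $c^*$ is among its first $T=\lfloor(2-\gamma)\lg q\rfloor$ lines is at most $\gamma$.

*Proof:* We may assume that the reader is deterministic and reads $T$ distinct lines.

*Step 1: the distribution.* Choose a constant $\lambda>2$ so large that $\theta=(\ln2)/(\lambda-2)$ satisfies
$$\frac{(2-\gamma)(1+\theta)}{\lambda-2}\le\frac{2-3\gamma/4}{\lambda}.\tag5$$
Give each column $c$ a *strength* $A_c$ and each row $r$ a strength $B_r$. The strengths are independent, with density $\lambda a^{-\lambda-1}$ on $[1,\infty)$. Define
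$$F(x)=\begin{cases}1-2^{-x},&0<x\le1,\\ 2^{-1/x},&x\ge1.\end{cases}$$
This function is continuous and increasing, and $F(x)+F(1/x)=1$.

Given the strengths, let the entries of a matrix $M$ be independent, with
$$\Pr[M(r,c)=1]=F(A_c/B_r),\qquad \Pr[M(r,c)=0]=F(B_r/A_c).$$
The model is symmetric under exchanging rows with columns and zeros with ones.

Let $r^*$ and $c^*$ be the strongest row and column. The marked matrix is obtained from $M$ by filling $r^*$ with zeros and then $c^*$ with ones. Until Step 4, we run the reader on the unmodified matrix $M$.

*Step 2: the strength of the next line.* Both $F(x)2^{1/x}$ and $(1-F(x))2^{1/x}$ are nonincreasing. For the second function this is clear. The first is constant for $x\ge1$, and on $(0,1)$ its logarithmic derivative is
$$(\ln2)\Big(\frac1{2^x-1}-\frac1{x^2}\Big)\le0 .$$
The inequality holds because $2^x-1-x^2$ is concave on $[0,1]$ and vanishes at both ends.

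Condition on the lines read so far, together with their entries and their strengths. Suppose that the next line is the column $c$. The reader's choices are functions of the entries it has seen. So $A_c$ enters the likelihood of this history only through the entries $M(r,c)$ in the rows already read. Its conditional density on $[1,\infty)$ is therefore proportional to
$$a^{-\lambda-1}\prod_{r\text{ read}}L_r(a),$$
where each $L_r(a)$ is $F(a/B_r)$ or $1-F(a/B_r)$.

Put $y=(\ln2)\sum_{r\text{ read}}B_r$. By the monotonicity just proved, the ratio of this density to $a^{-\lambda-1}e^{-y/a}$ is nonincreasing. Hence $A_c$ is stochastically dominated by the law with density proportional to $a^{-\lambda-1}e^{-y/a}$ on $[1,\infty)$.

To bound the moments of this law, let
$$J_i=\int_1^\infty a^{i-\lambda-1}e^{-y/a}\,da .$$
For $i=1,2$, integration by parts gives $(\lambda-i)J_i=yJ_{i-1}+e^{-y}$. Also $J_{i-1}\ge e^{-y}/\lambda$. Thus
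$$\frac{J_i}{J_{i-1}}\le\frac{y+\lambda}{\lambda-2}.$$
Define
$$P=\frac\lambda{\ln2}+\sum_{c'\text{ read}}A_{c'},\qquad Q=\frac\lambda{\ln2}+\sum_{r\text{ read}}B_r .$$
Since $y+\lambda=Q\ln2$, the conditional moments satisfy
$$\mathbb EA_c\le\theta Q,\qquad \mathbb EA_c^2\le\theta^2Q^2.\tag6$$
By symmetry, the same bounds hold for the strength of a newly read row, with $P$ in place of $Q$.

*Step 3: the potential.* Inequality (6) says that strong columns are found only with the help of strong rows, and conversely. Let $\Phi=P^2+Q^2$. Reading a column gives
$$\mathbb E\Phi'\le\Phi+2\theta PQ+\theta^2Q^2\le(1+\theta+\theta^2)\,\Phi ,$$
and reading a row gives the same final bound. By (5),
$$\mathbb E\Phi_T\le\Phi_0\,e^{T\theta(1+\theta)}\le\Phi_0\,q^{(2-3\gamma/4)/\lambda},$$
where $\Phi_0$ depends only on $\lambda$.

Put $\sigma=q^{(1-\gamma/4)/\lambda}$. If some line that is read has strength above $\sigma$, then $\Phi_T>\sigma^2$. By Markov's inequality, this has probability at most $\Phi_0q^{-\gamma/(4\lambda)}$.

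*Step 4: the marks are not noticed.* Put $\sigma'=q^{(1-\gamma/8)/\lambda}>\sigma$. Both $r^*$ and $c^*$ have strength at least $\sigma'$, except with probability at most $2\exp(-q^{\gamma/8})$. Condition on all strengths, and assume that this is the case.

Call read number $t$ *bad* if the first $t$ lines have strength at most $\sigma$, and line $t$ is either a row with a zero in $c^*$ or a column with a one in $r^*$. If the first $t$ lines have strength at most $\sigma$, none of them is $r^*$ or $c^*$, so the entry in question has not been seen before. Read $t$ is therefore bad with probability at most $F(\sigma/\sigma')\le\sigma/\sigma'$.

Consequently, except with probability
$$\Phi_0\,q^{-\gamma/(4\lambda)}+2\exp(-q^{\gamma/8})+Tq^{-\gamma/(8\lambda)},$$
the reader reads neither $r^*$ nor $c^*$ and sees no entry that the marking changes. Its run on the marked matrix is then identical. The displayed bound does not depend on the reader, and it tends to 0 as $q\to\infty$. ∎

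### B. Realization in Euclidean Space

One large random matrix would need many dimensions. We instead nest many matrices of constant size, and we use the following embedding.

**Lemma 4:** Consider finitely many centers and leaves, with the leaves divided into $D\ge2$ groups. Suppose that each center has a vector $u\in\mathbb R^p$, each leaf has a vector $v\in\mathbb R^p$, and no product $\langle u,v\rangle$ is zero. Then the points can be placed in Euclidean space of dimension $p+\lceil16\ln D\rceil$ so that:

1) all centers are adjacent to each other;
2) two leaves are adjacent exactly when they are in the same group;
3) a center and a leaf are adjacent exactly when $\langle u,v\rangle>0$.

*Proof:* Let $d'=\lceil16\ln D\rceil$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm1/\sqrt{d'}\}^{d'}$ have inner product at least $1/2$ with probability at most $e^{-d'/8}\le D^{-2}$. A union bound gives unit vectors $f_1,\dots,f_D\in\mathbb R^{d'}$ with pairwise distances greater than 1.

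Place a center at $(\tau^2u,\,0)$, and place a leaf of group $z$ at $\big(\tau v,\ \sqrt{1-\tau^2|v|^2}\,f_z\big)$. As $\tau\to0$, these points tend to the origin and to $(0,f_z)$, respectively. This gives 1) and 2) for small $\tau$. The squared distance between a center and a leaf is
$$1-2\tau^3\langle u,v\rangle+\tau^4|u|^2 ,$$
which gives 3) for all sufficiently small $\tau>0$. ∎

**Theorem 5:** Fix $\mu$ and let $m\to\infty$. In Euclidean space of any dimension $d\ge12\lg\lg m$,
$$\rho_{\rm rand}(m)\ge(2-o(1))\lg m .$$

*Proof:* Fix $\gamma\in(0,1)$. Fix $q$ so large that Lemma 3 applies and $T\ge(2-2\gamma)\lg q$. Let $D=\lceil2\lg m\rceil$, and let $s$ be the largest integer with $\mu(D+1)q^s\le m$. Then $s\lg q=(1-o(1))\lg m$ and $sT\le D$.

Draw independent marked matrices $M_1,\dots,M_s$ from Lemma 3. Write their marks as strings $r^*=(r_1^*,\dots,r_s^*)$ and $c^*=(c_1^*,\dots,c_s^*)$.

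*The data set.* There is a center for every $c\in[q]^s$. There is a leaf $(r,z)$, in group $z$, for every $r\in[q]^s$ and $z\in[D]$. The *level* of a center $c$ is the first $i$ with $c_i\ne c_i^*$. The level of a leaf $(r,z)$ is the first $j$ with $r_j\ne r_j^*$. If there is no such position, the level is $s+1$.

All centers are adjacent, and leaves are adjacent exactly within their groups. A center $c$ of level $i$ is adjacent to a leaf $(r,z)$ of level $j$ exactly in the following cases:

- $i>j$;
- $i=j\le s$ and $M_i(r_i,c_i)=1$;
- $i=j=s+1$.

To realize this, give the center the vector $(i,1,\mathbf e)\in\mathbb R^{q+2}$. Here $\mathbf e$ is the unit coordinate vector of index $c_i$, or of index 1 if $i=s+1$. Give the leaf the vector $(2,-2j,\mathbf h)$. Here $\mathbf h$ is row $r_j$ of $M_j$ with zeros replaced by $-1$, or the all-ones vector if $j=s+1$.

The inner product is $2(i-j)\pm1$, and it is positive exactly in the listed cases. Lemma 4 realizes the data in dimension $q+2+\lceil16\ln D\rceil$. Since $16\ln2<12$, this is at most $12\lg\lg m$ for large $m$.

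Finally, replace each point by $\mu$ coincident copies, and tell the algorithm which names belong together. A query at a copy is equivalent to a query at the original. Now all points are core, $n\le m$, and $c^*$ is adjacent to everything. So $k=1$.

*The cost of one level.* Consider a query at a center $c$ of level $i\le s$. It returns all centers and all leaves of level below $i$. It returns a leaf $(r,z)$ of level at least $i$ exactly when $M_i(r_i,c_i)=1$. This includes leaves of level above $i$, because $M_i(r_i^*,c_i)=0$.

Similarly, a query at a leaf $(r,z)$ of level $i\le s$ returns its own group and no center of level below $i$. It returns a center $c$ of level at least $i$ exactly when $M_i(r_i,c_i)=1$. This includes centers of level above $i$, because $M_i(r_i,c_i^*)=1$.

In both cases, the answer is determined by the first $i-1$ marked matrices and one line of $M_i$.

Now fix $i$ and condition on the first $i-1$ marked matrices. They determine which points have level at least $i$. Until the algorithm first queries a point of level above $i$, it can be simulated by a reader of $M_i$ that reads one line for each query of level at least $i$. Such a query has level above $i$ exactly when its line is $r_i^*$ or $c_i^*$.

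Let $E_i$ be the event that the algorithm queries a point of level above $i$ after fewer than $T$ queries of level $i$. By Lemma 3, $\Pr[E_i]\le\gamma$.

*The total cost.* If the algorithm queries $c^*$, then it makes at least $T$ queries at each level $i$ for which $E_i$ fails. If it does not, then each leaf $(r^*,z)$ must be covered from within its own group, which takes at least $D\ge sT$ queries.

In both cases, the number of queries is at least $T$ times the number of indices $i$ for which $E_i$ fails. Its expectation is thus at least
$$(1-\gamma)sT\ge(1-\gamma)(2-2\gamma)(1-o(1))\lg m .$$
Some fixed data set attains this average. Since $\gamma$ was arbitrary, the theorem follows. ∎

### C. Coordinates and MinPts

Heuristics such as IDBSCAN [11] use the positions of the retrieved points to choose the next query. This information does not remove the logarithm.

**Theorem 6:** Let $\mu=1$, $s\ge2$, $m\ge2^s$ and $d\ge3+\lceil16\ln s\rceil$. In Euclidean $\mathbb R^d$, every randomized algorithm has factor at least $(s+1)/2$, even if each query also returns the coordinates of the points in its region.

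*Proof:* We embed the data set of Theorem 2, with $q=2$, in a different way. Read the strings as binary integers, and give the center named $x$ the vector $(1,x,x^2)$.

The centers of level at least $j$ form an integer interval $[\alpha,\alpha']$, determined by $w_1,\dots,w_{j-1}$. Put the leaves of level $j$ in group $j$, and give them the coefficient vector of the polynomial
$$(\xi-\alpha+\tfrac12)(\alpha'+\tfrac12-\xi).$$
Apply the embedding of Lemma 4, with the same $f_1,\dots,f_s$ and the same small $\tau$ for all $w$. The adjacencies are those of Theorem 2.

The positions of the centers do not depend on $w$, and a query of level $i$ returns only leaves of level at most $i$. So for $i<s$, its answer still depends on $w$ only through $w_1,\dots,w_i$. The proof of (1) applies unchanged. ∎

**Theorem 7:** For odd $\mu\ge5$ and $m\ge\mu$, we have $\rho_{\rm rand}(m)\ge\mu/4$ in the Euclidean plane.

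*Proof:* Take the center and the vertices of a regular $(\mu-1)$-gon, scaled so that only opposite vertices are more than 1 apart. The center is the only core point, so $k=1$ and the center must be queried.

Name the points at random. A query at a vertex rules out only that vertex and its opposite, and the center remains uniform among the names not ruled out. For $2t<\mu$, the first $t$ queries therefore miss the center with probability at least
$$\prod_{i=0}^{t-1}\Big(1-\frac1{\mu-2i}\Big)\ge\prod_{i=0}^{t-1}\Big(1-\frac2{\mu-2i}\Big)=1-\frac{2t}\mu .$$
Summing over these $t\ge0$ gives at least $\mu/4$. ∎

## V. RELATED WORKS

The closest earlier work falls into four categories.

1) *Density based algorithms with few queries.* DBRS [3] introduced skeletal points, and IDBSCAN [11] selects query points heuristically. Yeganeh et al. [1] proposed measuring the number of queries against the skeletal set, which is the measure studied here. Other work saves effort by subsampling pairs of points [12] or by exploiting low intrinsic dimension [13].

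2) *Domination in geometric graphs.* The factor 5 for maximal independent sets in the plane is due to Marathe et al. [4]. When all coordinates are given, da Fonseca et al. [14] obtain the planar factor $4+\varepsilon$ in linear time. Theorem 2 shows that no black-box algorithm achieves a query factor below 5. Kissing numbers also govern online domination, as shown by De, Khurana and Singh [5]. There an adversary can withhold the best center until the end. In our model every point can be queried from the start, which is why the decoys of Lemma 1 are needed.

3) *Random order set cover.* Gupta, Kehne and Levin [6] gave a logarithmically competitive algorithm when the elements arrive in random order. The learn-or-cover principle is theirs, as is the idea of keeping all candidate solutions of a given size and sampling one. Section III-B adds the mixture over sizes and the potential that yields the exact constant. Their lower bounds do not directly apply here, since a black-box algorithm chooses its queries and sees whole regions.

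4) *Reweighting and sampling.* Weight doubling for covering problems goes back to Clarkson [7] and to Brönnimann and Goodrich [8]. The product potential in Theorem 3 follows the coupled sampling of rows and columns by Grigoriadis and Khachiyan [9] and by Koufogiannakis and Young [10]. Theorem 3 should be viewed as an adaptation of these methods. The hidden strengths in Lemma 3 are in the spirit of the Bradley–Terry model [15], with the function $F$ chosen for the comparison in Step 2.

## VI. CONCLUSIONS AND FUTURE WORKS

We have determined how many black-box region queries per skeletal point are needed to cover a data set. For $\mathrm{MinPts}=1$ in a fixed normed space, the greedy rule of [1] is optimal when $n/k$ is unbounded, even against randomized algorithms. For fixed MinPts in Euclidean dimension at least $12\lg\lg m$, the best randomized factor is $(2+o(1))\lg m$, and this upper bound holds in every metric space. These results concern the cost of covering. They make no claim about the quality of the clusters obtained by merging the regions.

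Three questions remain open. The first is whether a polynomial time algorithm can attain the constant 2. The second is the exact leading constant when queries also return coordinates. The third is the exact planar factor for $\mathrm{MinPts}>1$, which by Theorem 7 grows with MinPts.
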